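# A short proof of the large-dimensional limits of two sphericity tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yao obtained the null distributions of the likelihood ratio test and of John's test for sphericity, in large dimensions and under a finite fourth moment. Their proof relies on the central limit theorem for linear spectral statistics. We give a short direct proof of both results, for real and for complex data. Each statistic is reduced to a martingale of quadratic forms in the rows of the data matrix. The diagonal entries of the random projections that occur are controlled by a rank-one update and the Efron–Stein inequality. No resolvent, contour integral or eigenvalue estimate is needed. For John's test the argument requires no relation between dimension and sample size.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations of a centred $p$-dimensional vector with covariance matrix $\Sigma_p$. The sphericity hypothesis $H_0$ states that $\Sigma_p=\sigma^2I_p$ for some unknown $\sigma^2>0$. Put $S_n=n^{-1}\sum_iY_iY_i^*$ and $\bar\ell=p^{-1}\operatorname{tr}S_n$. The likelihood ratio test and John's test reject $H_0$ for large values of
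$$
\mathcal L_n=p\log\bar\ell-\log\det S_n
\qquad\text{and}\qquad
U=\frac{p^{-1}\operatorname{tr}S_n^2}{\bar\ell^{\,2}}-1,
$$
respectively.

For Gaussian data with $p$ proportional to $n$, the limit of $U$ is due to Ledoit and Wolf [12]; for $\mathcal L_n$ see Jiang and Yang [11]. Wang and Yao [18, Theorems 2.1 and 2.2] found both limits assuming only a fourth moment. They start from the CLT for linear spectral statistics of Bai and Silverstein [2], as extended by Pan and Zhou [16]. They then move its contour integrals to the unit circle and evaluate them by residues. Most of the difficulty lies in the quoted CLT.

A more direct approach to determinants is Girko's method of perpendiculars [8], developed in [15, 3, 19, 10, 13]. It factors the determinant into distances from each row to the span of the preceding rows, expands the logarithms, and applies a martingale CLT. The work closest to ours is that of Dörnemann [7], who treats the likelihood ratio tests for block-diagonality and for equality of covariance matrices in this way. She assumes real entries with a continuous law and $4+\delta$ moments.

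For non-Gaussian data the method needs control of the diagonal of a random projection. The usual route removes one observation, applies the Sherman–Morrison formula, and estimates an inverse or a resolvent of the remaining sample covariance matrix. See [3, 10, 19], the account in [13, Section 2], and also [1]. Spectral estimates thus return at this step. Truncation of the data matrix and its possible singularity usually call for further arguments.

We keep Girko's factorization and expansion, and simplify the rest. The main change is to remove a *variable* instead of an observation. The projection then changes by $uu^*$, where $u$ is a normalized perpendicular, and the Efron–Stein inequality bounds the diagonal in a few lines. Concentration of this order is known [10], but we have not seen this proof of it. In addition, one Lindeberg estimate for quadratic forms gives the normal limit, the bias, the Taylor remainder and the invertibility of $S_n$.

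The same estimate handles John's statistic. Martingale arguments for statistics of that type are familiar from Schott [17] and from Chen, Zhang and Zhong [6]. Here an exact identity expresses the conditional variance through the martingale itself, so that no moment beyond the fourth appears.

Section 2 states the two theorems and derives them from two lemmas, which are proved in Section 3. Section 4 concludes. The Appendix states the textbook results that we use.

## 2. Large-dimensional limits

As in [18], let $Y_j=\Sigma_p^{1/2}X_j$, where the entries of the $p\times n$ matrix $X=(X_1,\dots,X_n)$ are i.i.d. copies of a variable $x$ with
$$
Ex=0,\qquad E|x|^2=1,\qquad E|x|^4<\infty .
$$
Either $x$ is real and $\kappa=2$, or $x$ is complex with $Ex^2=0$ and $\kappa=1$. Set $\beta=E|x|^4-1-\kappa$. In [18] the condition $Ex^2=0$ is stated in Theorem A.1, from which the complex results are deduced. It cannot be dropped, since multiplying real data by $\sqrt{-1}$ leaves $S_n$ unchanged.

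Both statistics are scale invariant, so under $H_0$ we take $\Sigma_p=I_p$. Let $v_1^*,\dots,v_p^*$ be the rows of $X$. The entries of $S_n$ are then $s_{jk}=v_j^*v_k/n$, and
$$
E(s_{kk}-1)^2=\frac{\kappa+\beta}{n},\qquad E(\bar\ell-1)^2=\frac{\kappa+\beta}{np}. \tag{2.1}
$$
We write $E_{k-1}$ for expectation given $v_1,\dots,v_{k-1}$. For a matrix $A$, $\|A\|$ is its Frobenius norm and $A^{\rm d}$ its diagonal part. In the real case all matrices are real. Constants $C$ depend only on the law of $x$.

Let $A=(a_{ij})$ be a fixed Hermitian matrix and let $z=(z_i)$ be distributed as $v_1$. In the expansion
$$
z^*Az-\operatorname{tr}A=\sum_ia_{ii}(|z_i|^2-1)+\sum_{j<i}2\operatorname{Re}(a_{ij}\bar z_iz_j) \tag{2.2}
$$
the terms are centred and uncorrelated. Their variances are $(\kappa+\beta)a_{ii}^2$ and $2\kappa|a_{ij}|^2$. This gives the standard formula for the variance of (2.2):
$$
V(A)=\kappa\|A\|^2+\beta\|A^{\rm d}\|^2\le C\|A\|^2. \tag{2.3}
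$$

### 2.1. The likelihood ratio test

**Theorem 2.1** ([18, Theorem 2.1]). *Under $H_0$, if $n\to\infty$ and $p/n\to y\in(0,1)$, then*
$$
\mathcal L_n+(p-n)\log\Big(1-\frac pn\Big)-p\ \Longrightarrow\
N\Big(-\frac{\kappa-1}2\log(1-y)+\frac{\beta y}2,\ -\kappa\log(1-y)-\kappa y\Big).
$$

The law of $x$ may have atoms, so $S_n$ may be singular. The proof shows that this event has vanishing probability, and the value given to $\mathcal L_n$ on it is immaterial.

We need two lemmas. The first will also serve for John's test.

**Lemma 2.1.** *Let $p,n\to\infty$. For $k\le p$, let $A_k$ be an $n\times n$ Hermitian matrix that is a function of $v_1,\dots,v_{k-1}$, with $E\|A_k\|^2<\infty$. Put*
$$
q_k=v_k^*A_kv_k-\operatorname{tr}A_k,\qquad R=p\max_k\|A_k\|^2 .
$$

*(a) If $R$ is bounded by a constant, then $\max_k|q_k|\to0$ and $\sum_kq_k^2-\sum_kV(A_k)\to0$ in probability.*

*(b) If $R=O_P(1)$ and $\sum_kV(A_k)$ tends in probability to a constant $s>0$, then $\sum_kq_k\Rightarrow N(0,s)$.*

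For $k\le p<n$, let $Q_k$ be the orthogonal projection onto $\{v_1,\dots,v_{k-1}\}^\perp$, with $Q_1=I_n$. Define
$$
r_k=\operatorname{tr}Q_k,\qquad Z_k=\frac{v_k^*Q_kv_k}{r_k}-1 .
$$
We have $r_k\ge n-k+1$ whether or not the rows are linearly independent.

**Lemma 2.2.** *For $k\le p<n$,*
$$
E\sum_{i=1}^n\Big((Q_k)_{ii}-\frac{r_k}n\Big)^2\le\frac{Cp}{n-p}.
$$

Both lemmas are proved in Section 3.

*Proof of Theorem 2.1.* Gram–Schmidt orthogonalization gives
$$
\det S_n=\prod_{k=1}^p\frac{v_k^*Q_kv_k}{n}=\prod_{k=1}^p\frac{r_k}{n}(1+Z_k). \tag{2.4}
$$
Since $p\|Q_k/r_k\|^2=p/r_k\le p/(n-p)$, Lemma 2.1(a) applies to $A_k=Q_k/r_k$ and shows that $\max_k|Z_k|\to0$ in probability. So with probability tending to one, no factor in (2.4) vanishes, and then $r_k=n-k+1$ for every $k$. On this event $\sum_k1/r_k=-\log(1-y)+o(1)$, and Stirling's formula gives
$$
\sum_k\log\frac{r_k}n=\log\frac{n!}{(n-p)!\,n^p}
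=-\Big(n-p+\frac12\Big)\log\Big(1-\frac pn\Big)-p+o(1). \tag{2.5}
$$

Let $B_k=I_n/n-Q_k/r_k$. This matrix has trace zero, and
$$
\|B_k\|^2=\frac1{r_k}-\frac1n,\qquad
\|(Q_k/r_k)^{\rm d}\|^2=\frac1n+\|B_k^{\rm d}\|^2 .
$$
By Lemma 2.2, $E\sum_k\|B_k^{\rm d}\|^2\le Cp^2/(n-p)^3\to0$. Hence, by (2.3), in probability,
$$
\sum_kV(Q_k/r_k)\to-\kappa\log(1-y)+\beta y,\qquad
\sum_kV(B_k)\to-\kappa\log(1-y)-\kappa y .
$$
Parts (a) and (b) of Lemma 2.1 now give, respectively,
$$
\sum_kZ_k^2\xrightarrow{P}-\kappa\log(1-y)+\beta y,\qquad
\sum_kv_k^*B_kv_k\Rightarrow N\big(0,-\kappa\log(1-y)-\kappa y\big). \tag{2.6}
$$

It remains to expand the logarithms. We have $|\log(1+t)-t+t^2/2|\le|t|^3$ for $|t|\le1/2$, and $\sum_k|Z_k|^3\le\max_k|Z_k|\sum_kZ_k^2=o_P(1)$. Therefore
$$
\sum_k\log(1+Z_k)=\sum_kZ_k-\frac12\sum_kZ_k^2+o_P(1).
$$
By (2.1), $p\log\bar\ell=\sum_k(s_{kk}-1)+O_P(1/n)$. Since $s_{kk}-1-Z_k=v_k^*B_kv_k$, equations (2.4) and (2.5) yield
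$$
\mathcal L_n+(p-n)\log\Big(1-\frac pn\Big)-p
=\sum_kv_k^*B_kv_k+\frac12\sum_kZ_k^2+\frac12\log(1-y)+o_P(1).
$$
The theorem follows from (2.6). $\square$

### 2.2. John's test

**Theorem 2.2.** *Under $H_0$, if $p\to\infty$ and $n\to\infty$, then*
$$
nU-p\Longrightarrow N(\kappa+\beta-1,\ 2\kappa).
$$

This is [18, Theorem 2.2] without the assumption $p/n\to y\in(0,\infty)$. Extreme ratios were studied earlier by Birke and Dette [4] for Gaussian data, and by Li and Yao [14] for general data with $p/n\to\infty$. The statistic is defined when $\bar\ell>0$, which has probability tending to one by (2.1).

*Proof.* The $n\times n$ matrices $W_k=v_kv_k^*-s_{kk}I_n$ are i.i.d., centred and of trace zero. They satisfy
$$
\operatorname{tr}(W_jW_k)=v_k^*W_jv_k=n^2|s_{jk}|^2-ns_{jj}s_{kk}. \tag{2.7}
$$
Define
$$
G_k=\sum_{j\le k}W_j,\qquad A_k=\frac2{np}G_{k-1},\qquad M_k=\sum_{j\le k}v_j^*A_jv_j .
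$$
As $\operatorname{tr}A_k=0$, the sequence $(M_k)$ is a martingale. Expanding $\|G_k\|^2$ and separating equal from unequal indices gives
$$
\|G_k\|^2=n(n-1)\sum_{j\le k}s_{jj}^2+np\,M_k. \tag{2.8}
$$
On the other hand, summing (2.7) over all $j,k$ gives $\|G_p\|^2=n^2\operatorname{tr}S_n^2-np^2\bar\ell^{\,2}$. Comparing the two expressions, we obtain
$$
\bar\ell^{\,2}(nU-p)=\frac{\|G_p\|^2}{np}-n\bar\ell^{\,2}
=M_p+\frac{n-1}p\sum_k(s_{kk}-\bar\ell)^2-\bar\ell^{\,2}. \tag{2.9}
$$
Lemma 2.1(a) for the constant matrices $I_n/\sqrt{np}$, together with (2.1), shows that
$$
\frac np\sum_k(s_{kk}-\bar\ell)^2=\frac np\sum_k(s_{kk}-1)^2-n(\bar\ell-1)^2\xrightarrow{P}\kappa+\beta .
$$
Also $\bar\ell\to1$ in probability. By (2.9), it is enough to prove that $M_p\Rightarrow N(0,2\kappa)$.

Since the $W_j$ are independent and centred,
$$
E\|G_k\|^2=kE\|W_1\|^2\le Cpn^2,\qquad E\|G_k^{\rm d}\|^2=kE\|W_1^{\rm d}\|^2\le Cpn .
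$$
The second bound gives $E\sum_k\|A_k^{\rm d}\|^2\le C/n\to0$. The first gives $EM_p^2=\sum_kEV(A_k)\le C$, so $\max_k|M_k|=O_P(1)$ by Doob's inequality.

Now use (2.8) again. By (2.1), $p^{-1}\sum_j|s_{jj}^2-1|\to0$ in mean. Hence, uniformly in $k\le p$,
$$
p\|A_k\|^2=\frac{4(n-1)}{np}\sum_{j<k}s_{jj}^2+\frac{4M_{k-1}}n=\frac{4(k-1)}p+o_P(1).
$$
It follows that $R=O_P(1)$ and that $\sum_k\|A_k\|^2\to2$ in probability. Thus $\sum_kV(A_k)\to2\kappa$ in probability, and Lemma 2.1(b) gives $M_p\Rightarrow N(0,2\kappa)$. $\square$

## 3. Additional proofs

Below, $\|\cdot\|_4$ is the $L^4$ norm of a random variable. The labels (A.1)–(A.3) refer to the Appendix.

### 3.1. Proof of Lemma 2.1

First let $A$ be fixed and let $q$ be the form (2.2). Given $\delta>0$, choose $K$ such that $E|x|^4\mathbf 1_{\{|x|>K\}}\le\delta$. Let $b_i$ and $c_i$ be the centred versions of $|z_i|^2\mathbf 1_{\{|z_i|\le K\}}$ and $|z_i|^2\mathbf 1_{\{|z_i|>K\}}$. Then $q=q'+q''$, where
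$$
q'=\sum_id_i,\qquad d_i=a_{ii}b_i+2\operatorname{Re}\Big(\bar z_i\sum_{j<i}a_{ij}z_j\Big),\qquad q''=\sum_ia_{ii}c_i .
$$
By the choice of $K$, $E(q'')^2\le\delta\|A\|^2$.

We have $|b_i|\le K^2$, and $z_i$ is independent of $\sum_{j<i}a_{ij}z_j$. Applying (A.1) to this last sum gives $\|d_i\|_4^2\le C_\delta\sum_{j\le i}|a_{ij}|^2$. The $d_i$ are martingale differences, so a second application of (A.1) gives $E(q')^4\le C_\delta\|A\|^4$.

For $\varepsilon>0$, by considering which of $|q'|$ and $|q''|$ is larger, we see that
$$
q^2\mathbf 1_{\{|q|>\varepsilon\}}\le16\varepsilon^{-2}(q')^4+4(q'')^2 .
$$
Apply these bounds to $A_k$, conditionally on $v_1,\dots,v_{k-1}$, and sum over $k$:
$$
\Lambda(\varepsilon):=\sum_kE_{k-1}\big[q_k^2\mathbf 1_{\{|q_k|>\varepsilon\}}\big]
\le\frac{C_\delta R^2}{\varepsilon^2p}+4\delta R .
$$
Let $p\to\infty$ and then $\delta\to0$. We find that $\Lambda(\varepsilon)\to0$ in probability if $R=O_P(1)$, and in mean if $R$ is bounded. Since $E_{k-1}q_k=0$ and $E_{k-1}q_k^2=V(A_k)$, part (b) follows from the martingale CLT (A.2).

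For part (a), first note that $P(\max_k|q_k|>\varepsilon)\le\varepsilon^{-2}E\Lambda(\varepsilon)\to0$. Next put $t_k=q_k^2\mathbf 1_{\{|q_k|\le\varepsilon\}}$. The variables $t_k-E_{k-1}t_k$ are orthogonal, with second moments at most $\varepsilon^2Eq_k^2$. Therefore
$$
E\Big|\sum_k\big(q_k^2-V(A_k)\big)\Big|\le\varepsilon\Big(\sum_kEq_k^2\Big)^{1/2}+2E\Lambda(\varepsilon).
$$
Here $\sum_kEq_k^2\le C\,ER$ is bounded and $\varepsilon$ is arbitrary, so the left side tends to zero. $\square$

### 3.2. Proof of Lemma 2.2

The claim is trivial for $Q_1=I_n$. We prove it for $Q=Q_{k+1}$, where $1\le k<p$.

Permuting the columns of $X$ preserves its law, so the entries $Q_{ii}$ have a common expectation. Their average is $r_{k+1}/n$, and the average minimizes $c\mapsto\sum_i(Q_{ii}-c)^2$. Hence
$$
E\sum_i\Big(Q_{ii}-\frac{r_{k+1}}n\Big)^2\le\sum_i\operatorname{Var}Q_{ii}. \tag{3.1}
$$

Put $w=Q_kv_k$ and $u=w/|w|$, with $u=0$ if $w=0$. The matrix $Q$ is a symmetric function of $v_1,\dots,v_k$, and omitting $v_k$ turns it into $Q_k=Q+uu^*$. Apply the Efron–Stein inequality (A.3) to $F=Q_{ii}$, taking for $F_j$ the same entry with $v_j$ omitted. By symmetry the $k$ terms are equal, so
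$$
\sum_i\operatorname{Var}Q_{ii}\le k\,E\sum_i|u_i|^4. \tag{3.2}
$$

We always have $\sum_i|u_i|^4\le1$. When $|Z_k|\le1/2$ we also have $|w|^2=r_k(1+Z_k)\ge r_k/2$. In all cases, therefore,
$$
\sum_i|u_i|^4\le4Z_k^2+\frac4{r_k^2}\sum_i|w_i|^4 .
$$
By (2.3), $E_{k-1}Z_k^2\le C/r_k$. Given $Q_k$, the coordinate $w_i$ is a linear form in the independent entries of $v_k$, so (A.1) gives
$$
E_{k-1}|w_i|^4\le C\Big(\sum_j|(Q_k)_{ij}|^2\Big)^2=C(Q_k)_{ii}^2\le C(Q_k)_{ii}.
$$
These diagonal entries sum to $r_k$. Hence $E_{k-1}\sum_i|u_i|^4\le C/r_k\le C/(n-p)$, and the lemma follows from (3.1) and (3.2). $\square$

## 4. Concluding remarks

The two null limits of [18] follow from the variance formula (2.3) and basic martingale theory. The proof also explains three features of these limits.

(a) Neither limiting variance depends on $\beta$. In (2.3) the kurtosis multiplies only the diagonal of the matrix, and both martingales are built from matrices with negligible diagonals.

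(b) The kurtosis enters each mean through a sum of squares that obeys a law of large numbers. This sum is $\sum_kZ_k^2$ for the likelihood ratio test and $\frac np\sum_k(s_{kk}-1)^2$ for John's test.

(c) John's test is insensitive to the ratio $p/n$ because every error term in its proof vanishes as soon as both $p$ and $n$ are large.

## Appendix A. Standard results used in the proofs

**Burkholder's and Doob's inequalities** [9, Theorems 2.10 and 2.2]. For real martingale differences $d_i\in L^4$, one has $E(\sum_id_i)^4\le C\,E(\sum_id_i^2)^2$ with an absolute constant $C$. The triangle inequality in $L^2$ then gives
$$
\Big\|\sum_id_i\Big\|_4^2\le C\sum_i\|d_i\|_4^2. \tag{A.1}
$$
The complex case follows by taking real and imaginary parts. For a square-integrable martingale, $E\max_{k\le p}M_k^2\le4EM_p^2$.

**The martingale CLT** [9, Corollary 3.1 and the remarks following it]. For each $n$, let $(q_k)_{k\le p}$ be real square-integrable martingale differences. Suppose that $\sum_kE_{k-1}q_k^2$ tends in probability to a constant $s>0$, and that $\sum_kE_{k-1}[q_k^2\mathbf 1_{\{|q_k|>\varepsilon\}}]\to0$ in probability for every $\varepsilon>0$. Then
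$$
\sum_kq_k\Longrightarrow N(0,s). \tag{A.2}
$$
Because $s$ is constant, the filtrations for different $n$ need not be nested.

**The Efron–Stein inequality** [5, Theorem 3.1]. Let $F$ be a real square-integrable function of independent random vectors $v_1,\dots,v_k$. For each $j$, let $F_j$ be a square-integrable function of the vectors other than $v_j$. Then
$$
\operatorname{Var}F\le\sum_{j=1}^kE(F-F_j)^2. \tag{A.3}
$$

## References

[1] S. Anatolyev and P. Yaskov (2017). Asymptotics of diagonal elements of projection matrices under many instruments/regressors. *Econometric Theory* **33**, 717–738.

[2] Z. D. Bai and J. W. Silverstein (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

[3] Z. Bao, G. Pan and W. Zhou (2015). The logarithmic law of random determinant. *Bernoulli* **21**, 1600–1628.

[4] M. Birke and H. Dette (2005). A note on testing the covariance matrix for large dimension. *Statist. Probab. Lett.* **74**, 281–289.

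[5] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[6] S. X. Chen, L.-X. Zhang and P.-S. Zhong (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* **105**, 810–819.

[7] N. Dörnemann (2023). Likelihood ratio tests under model misspecification in high dimensions. *J. Multivariate Anal.* **193**. arXiv:2203.05423.

[8] V. L. Girko (1997). A refinement of the central limit theorem for random determinants. *Teor. Veroyatnost. i Primenen.* **42**, 63–73.

[9] P. Hall and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[10] J. Heiny and N. Parolya (2024). Log determinant of large correlation matrices under infinite fourth moment. *Ann. Inst. H. Poincaré Probab. Statist.* **60**(2). arXiv:2112.15388.

[11] T. Jiang and F. Yang (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.* **41**, 2029–2074.

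[12] O. Ledoit and M. Wolf (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* **30**, 1081–1102.

[13] Y. Li, Z. Liu, J. Xie and W. Zhou (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.

[14] Z. Li and J. Yao (2016). Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. *Electron. J. Stat.* **10**. arXiv:1508.02498.

[15] H. H. Nguyen and V. Vu (2014). Random matrices: law of the determinant. *Ann. Probab.* **42**, 146–167.

[16] G. M. Pan and W. Zhou (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18**, 1232–1270.

[17] J. R. Schott (2005). Testing for complete independence in high dimensions. *Biometrika* **92**, 951–956.

[18] Q. Wang and J. Yao (2013). On the sphericity test with large-dimensional observations. *Electron. J. Stat.* **7**, 2164–2192. arXiv:1303.4035.

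[19] X. Wang, X. Han and G. Pan (2018). The logarithmic law of sample covariance matrices near singularity. *Bernoulli* **24**, 80–114.
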